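# A Computability Dichotomy for Preventing Symmetry Increase in Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant encoder preserves the symmetry of every input exactly when it is isovariant. Once a block of features is fixed, the basic design quantity is the least number of copies of that block, or channels, for which an isovariant encoder of the data exists. We determine the compact Lie groups $G$ for which an algorithm can approximate this number closely. (i) If $G$ is infinite and $\lambda<8/7$, there is a feature block for which no algorithm achieves the factor $\lambda$, whatever its running time. For $SO(3)$ with features of degree three, every factor below $5/4$ is impossible. (ii) If $G$ is finite, an algorithm constructs an isovariant encoder with at most $4\log_2|G|$ channels more than the optimum, for data of any dimension. (iii) The obstruction in (i) persists for point clouds, and it rules out computable bounds on the degree of near-optimal polynomial encoders.

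## 1 Introduction

An equivariant neural network can return a feature that is more symmetric than its input. It then confuses different orientations of the same object (Smidt et al., 2021; Joshi et al., 2023; Kaba & Ravanbakhsh, 2023; Cen et al., 2024). The encoders that avoid this **symmetry increase** are the isovariant maps.

Lin et al. (2026) single out the existence of an isovariant map from a data manifold $M$ to a feature space as the central question. They give algorithms for a necessary condition, the inclusion of orbit types. Under that condition, they show that generic encoders are isovariant almost everywhere, and everywhere if there are more than $\dim M$ channels. This bound can be arbitrarily wasteful: multiplying $M$ by a manifold with trivial action raises its dimension and requires no new channel. Their work leaves open how to find the number that a given $M$ needs.

Topology gives partial answers. Isovariant Borsuk–Ulam theorems provide lower bounds (Wasserman, 1991; Nagasaki, 2003). For free actions of finite groups, the existence of equivariant maps is decidable in the stable range (Čadek et al., 2017). Vokřínek (2017, §§1, 5) narrows the index of a free involution to two values, which covers our problem for $G=\mathbb Z_2$ and free data.

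On the negative side, Čadek et al. (2014) encode Diophantine equations by Whitehead products to prove that the extension problem is undecidable. Manin & Weinberger (2018) and Manin (2023) carry this method to immersions and lifting problems. These results concern one target at a time and do not exclude close approximation. For spheres and for immersions, the problem is decidable in every second target dimension.

We show that the answer depends on whether the group is finite.

- In §3, we prove that for infinite groups undecidability persists over a range of channel numbers proportional to the optimum. This applies to standard feature spaces of $SO(3)$ and $O(3)$.
- In §4, we give an algorithm with bounded additive error for every finite group. It needs neither a free action nor a dimension restriction.
- In §5, we combine these results into a dichotomy for all compact Lie groups and derive a consequence for encoder size.

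## 2 Preliminaries

**Isovariant maps.** Groups are compact Lie groups, representations are real, orthogonal and finite-dimensional, and maps are continuous. We write $G_x$ for an isotropy subgroup, $X^H$ for a fixed-point set and $\mathcal O_G(X)$ for the set of orbit types. A point is *free* if its isotropy subgroup is trivial. An equivariant map $f$ is *isovariant* if $G_{f(x)}=G_x$ for all $x$, or equivalently if it is injective on each orbit.

**Data sets.** A *data set* is a compact invariant semialgebraic subset $M$ of a representation. Groups, representations and data sets are described by polynomials with real algebraic coefficients. First-order statements about them are decidable, and triangulations are computable (Basu et al., 2006). If a semialgebraic object with prescribed first-order properties exists, then one exists with algebraic coefficients, and enumeration finds it. We say that it is found *by search*.

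**Channel number.** For a representation $Y$, define
$$
\operatorname{ch}(M,Y)=\min\{r\ge1:\text{ there is an isovariant map }M\to Y^{\oplus r}\}.
$$
A *$\lambda$-approximation* for $(G,Y)$, with $\lambda\ge1$, is an algorithm that takes a data set with finite channel number and returns an integer $R$ satisfying
$$
\operatorname{ch}(M,Y)\le R\le\lambda\operatorname{ch}(M,Y)+C,
$$
where $C$ is independent of $M$. There is no restriction on running time.

## 3 The Channel Gap for Infinite Groups

### 3.1 The Gap Theorem

Every infinite compact Lie group contains a circle subgroup $T$. Decompose
$$
Y|_T=Y^T\oplus\bigoplus_j\mathbb C_{w_j},\qquad w_j\ge1,
$$
where $\zeta\in T$ acts on $\mathbb C_w$ by $\zeta^w$. For a prime $p$, let $c_p=\#\{j:p\nmid w_j\}$. Let $\mu$ be the least of the numbers
$$
\#\{j:\gcd(w_j,6)=1\},\qquad \#\{j:p\mid w_j,\ \ell\nmid w_j\}\quad(p\in\{2,3\},\ \ell\ne p\text{ prime}).
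$$
In particular, $\mu>0$ whenever the weights $1,2,3$ all occur.

**Theorem 3.1 (Channel Gap).** *Suppose that $T$ is an isotropy subgroup in $Y$ and that $\mu>0$. Put $\delta=\mu/(c_2+c_3)$. For every $r\ge1$, there are a representation $X$ and an algorithm that turns an integer polynomial $P$ into a closed smooth semialgebraic $G$-submanifold $M_P\subset X$ with the following properties.*

1. *If $P$ has an integer zero, then $\operatorname{ch}(M_P,Y)\le r+1$. Moreover, a nonempty $C^1$-open set of smooth equivariant maps $M_P\to Y^{\oplus(r+1)}$ consists of isovariant maps.*
2. *If $P$ has no integer zero, then $(1+\delta)r\le\operatorname{ch}(M_P,Y)\le2r+1$.*

*In both cases, $\mathcal O_G(M_P)\subseteq\mathcal O_G(Y^{\oplus(r+1)})$.*

Thus every instance passes the orbit-type test. By the openness statement, the gap remains if encoders are restricted to any $C^1$-dense family.

**Corollary 3.2.** *Under these hypotheses, there is no $\lambda$-approximation with $\lambda<1+\delta$, even for closed smooth manifolds.*

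*Proof.* Choose $r$ with $\lambda(r+1)+C<(1+\delta)r$. The output on $M_P$ would decide whether $P$ has an integer zero, which is impossible (Matiyasevich, 1970). ∎

The proof of Theorem 3.1 is in Appendix A. It uses the Whitehead-product encoding of Čadek et al. (2014) together with two further ingredients. First, isovariance forces exact linking numbers around the loci of twofold and threefold symmetry. These take the place of the prescribed boundary map in an extension problem. Second, extra channels multiply the obstruction by a power of the generator of $H^2(BT)$, and a factor $\mathbb{CP}^k$ in the orbit space keeps that power nonzero. A related shift of degree by a factor $S^2$ appears in Manin (2023, Example 1.3).

The gap can be bounded below independently of the group.

**Proposition 3.3.** *For every infinite $G$ and every $\varepsilon>0$, some representation $Y$ satisfies the hypotheses of Theorem 3.1 with $\delta>1/7-\varepsilon$.*

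### 3.2 Rotation Groups and Point Clouds

**Example 3.4.** Let $T$ consist of the rotations about the vertical axis. The space $V_l$ of spherical harmonics of degree $l$ has weights $1,\dots,l$. For odd $l$, its zonal harmonic has isotropy subgroup $T$ in $SO(3)$.

Theorem 3.1 therefore applies to every $SO(3)$-representation that has a component of odd degree and a component of degree at least three. For $O(3)$, it suffices to include a pseudoscalar $V_{0^-}$ as well.

| $G$ | $Y$ | $(c_2,c_3,\mu)$ | Impossible factors |
|---|---|---|---|
| $SO(2)$ | $\mathbb C_1\oplus\mathbb C_2\oplus\mathbb C_3$ | $(2,2,1)$ | $\lambda<5/4$ |
| $SO(3)$ | $V_3$ | $(2,2,1)$ | $\lambda<5/4$ |
| $O(3)$ | $V_{3^-}\oplus V_{0^-}$ | $(2,2,1)$ | $\lambda<5/4$ |
| $SO(3)$ | $V_0\oplus V_1\oplus V_2\oplus V_3$ | $(4,5,1)$ | $\lambda<10/9$ |

Taking $r=5$ in the second row shows that it is undecidable whether six channels of degree three suffice.

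Lin et al. (2026) consider permutation-invariant encoders on a set $D$ of centered $n$-point clouds. For the representations above, their relative isovariance means that the induced map on $D/S_n$ is isovariant.

**Corollary 3.5.** *Let $G$ be $SO(3)$ or $O(3)$ in Theorem 3.1. There is an $n$, independent of $P$, such that one can compute a compact semialgebraic $(G\times S_n)$-invariant set $D_P$ of centered $n$-point clouds with $D_P/S_n\cong M_P$ as $G$-spaces. Hence the same gap holds for point-cloud encoders.*

## 4 Computation of the Channel Number for Finite Groups

**Theorem 4.1.** *There is an algorithm that takes a finite group $G$, a representation $Y$ and a data set $M$ with finite channel number, and returns a semialgebraic isovariant map $M\to Y^{\oplus R}$ with*
$$
R\le\operatorname{ch}(M,Y)+4\log_2|G|.
$$

We first replace isovariance by open conditions on compact sets. We then enlarge the target so that its homotopy groups become finite in the relevant range. The proofs are in Appendix B.

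### 4.1 Block Maps

Triangulate $M$ equivariantly by lifting a triangulation of $M/G$ compatible with orbit types. After two barycentric subdivisions, an element that preserves a simplex fixes it pointwise, and the vertex stabilizers of each simplex form a chain.

For an isotropy subgroup $K$ of $M$, let $t_K(x)$ be the total barycentric weight of $x$ on vertices with stabilizer $K$. Then $G_x$ is the smallest $K$ with $t_K(x)>0$. For a representation $W$, define
$$
D_K=\{x\in M:t_K(x)=\max_H t_H(x)\},
$$
$$
\Omega_K(W)=\{y\in W:G_z\subseteq K\text{ for all }z\in\operatorname{conv}(Ky)\}.
$$
A *block map* is an equivariant map $f:M\to W$ with $f(D_K)\subseteq\Omega_K(W)$ for all $K$.

**Proposition 4.2.** *An isovariant map $M\to W$ exists if and only if a block map exists. A semialgebraic block map yields a semialgebraic isovariant map.*

### 4.2 A Decidable Relaxation

Write $G^{*4}$ for the fourfold join of the discrete space $G$.

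**Lemma 4.3.** *For every $d$, one can compute a connected finite simplicial $G$-complex $N$ with a simplicial $G$-map $N\to G^{*4}$ and with $H_i(N;\mathbb Q)=0$ for $1\le i\le d$.*

Take $d=\dim M$ and put
$$
N_M=(N\times M)/\!\sim,\qquad (n,x)\sim(hn,x)\quad\text{for }h\in G_x.
$$
Subdivide $M$ equivariantly so that every $D_K$ is a subcomplex, keeping the functions $t_K$ unchanged. For a simplex $\sigma$ of this subdivision, let $N_\sigma$ be the image of $N\times\sigma$ in $N_M$. With $W=Y^{\oplus r}$, set
$$
F(\sigma)=W^{G_\sigma}\cap\bigcap_{K:\,\sigma\subseteq D_K}\Omega_K(W),
$$
$$
Z(\sigma)=\{(y,\nu)\in W^{G_\sigma}\times\operatorname{Cone}(N_\sigma):y\in F(\sigma)\text{ or }\nu\text{ is not the apex}\}.
$$
A *relaxed solution at level $r$* is an equivariant map $M\to W\times\operatorname{Cone}(N_M)$ that sends each $\sigma$ into $Z(\sigma)$. Let $s\le\log_2|G|$ be the number of prime factors of $|G|$, counted with multiplicity.

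**Proposition 4.4.** *A block map into $Y^{\oplus r}$ yields a relaxed solution at level $r$. A relaxed solution at level $r$ yields a block map into $Y^{\oplus(r+4s)}$. Both constructions preserve semialgebraicity.*

**Proposition 4.5.** *If $\operatorname{ch}(M,Y)<\infty$, one can decide whether a relaxed solution at level $r$ exists, and compute a semialgebraic one when it does.*

**Algorithm 1 (Near-Optimal Isovariant Encoder).**

1. Compute the triangulation, the sets $D_K$ and the complex $N$.
2. Test $r=1,2,\dots$ by Proposition 4.5 until a relaxed solution is found.
3. Convert it into an isovariant map $M\to Y^{\oplus(r+4s)}$ by Propositions 4.4 and 4.2.

*Proof of Theorem 4.1.* By Propositions 4.2 and 4.4, step 2 stops at some $r\le\operatorname{ch}(M,Y)$. The map in step 3 is semialgebraic, so it can be found by search. ∎

## 5 The Dichotomy and Encoder Size

**Theorem 5.1 (Dichotomy).** *Let $G$ be a compact Lie group and let $1\le\lambda<8/7$. A $\lambda$-approximation exists for every representation $Y$ if and only if $G$ is finite.*

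*Proof.* For finite $G$, apply Theorem 4.1. For infinite $G$, apply Proposition 3.3 and Corollary 3.2. ∎

Undecidability also forces solutions to be large. This way of arguing is due to Nabutovsky; see Manin & Weinberger (2018, Corollary 1.1).

**Corollary 5.2.** *In Theorem 3.1, let $r>1/\delta$, and consider the manifolds $M_P$ with channel number at most $r+1$. Each has a polynomial isovariant encoder with $r+1$ channels. No computable function of the description length of $M_P$ bounds the least degree of an isovariant polynomial encoder, even if any number of channels below $(1+\delta)r$ is allowed.*

*Proof.* Equivariant polynomials are $C^1$-dense, by polynomial approximation and averaging. This gives existence. For a fixed degree and number of channels, the existence of an isovariant polynomial is a first-order statement. A computable degree bound would therefore decide whether $P$ has an integer zero. ∎

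## 6 Conclusion

For finite groups, the least number of channels that prevents symmetry increase is computable up to an error that depends only on the group. For every infinite compact Lie group, some feature spaces force every algorithm to waste a fixed proportion of channels on some data.

These are worst-case statements, and they do not describe typical molecular data. We give no running-time bound for Algorithm 1, and we do not determine the best approximation factor for infinite groups.

## A Proofs for the Channel Gap (§3)

Until §A.4, only the circle $T$ acts. We write $C_\ell\subset T$ for the subgroup of order $\ell$ and $S(V)$ for the unit sphere of $V$.

### A.1 Linking Classes

Let $r'\ge r$ be the largest integer strictly below $(1+\delta)r$. Let $A$ and $A'$ be the sums of the nonzero weight spaces of $Y^{\oplus r}$ and $Y^{\oplus r'}$. For a prime $\ell$, write $A=A^{C_\ell}\oplus A_\ell$, so that $\dim_{\mathbb C}A_\ell=rc_\ell$, and similarly for $A'$.

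Label $\{p,q\}=\{2,3\}$ so that $c_p\le c_q$, and put
$$
k=r\mu-1,\qquad m=2rc_p-1,\qquad n=2rc_q-1,\qquad j_\ell=(r'-r)c_\ell.
$$
The definition of $\mu$ gives $c_2,c_3\ge2\mu$. Hence $n\ge m\ge3$ and $rc_p>k$. The choice of $r'$ gives
$$
j_p+j_q\le k.\tag{1}
$$

Let $U=\mathbb C_1^{\oplus(k+1)}$, $E=S(U)$ and $B=E/T=\mathbb{CP}^k$. For a $T$-space $Z$, put $h^*(Z)=H^*(E\times_TZ;\mathbb Z)$. This is an algebra over $H^*(B)=\mathbb Z[t]/(t^{k+1})$.

If $T$ acts trivially on $Q$, a $T$-map $g:E\times Q\to Z$ induces an algebra map
$$
g^\#:h^*(Z)\to H^*(B\times Q)
$$
through $([e],x)\mapsto[e,g(e,x)]$. It depends only on the equivariant homotopy class of $g$.

Let $V$ be a complex representation of dimension $D>k$. Since $h^*(V)=H^*(B)$, the coboundary
$$
h^{2D-1}(V\setminus0)\to h^{2D}(V,V\setminus0)
$$
is an isomorphism. Let $a_V$ correspond to the Thom class. For $\ell\in\{2,3\}$, pulling $a_{A_\ell}$ back along the projection gives a class $a_\ell$ on $A\setminus A^{C_\ell}$. Define $a'_\ell$ in the same way for $A'$.

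**Lemma A.1.**

1. *There are nonzero integers $\theta_2,\theta_3$ such that every isovariant $f:S(A)\to A'$ satisfies $f^*a'_\ell=\theta_\ell t^{j_\ell}a_\ell$ on $S(A)\setminus A^{C_\ell}$.*
2. *On the free part of $A'$, we have $a'_2a'_3=0$.*

*Proof.* (1) The space $S(A)\setminus A^{C_\ell}$ equivariantly deformation retracts onto $S(A_\ell)$. By isovariance, projecting and normalizing $f$ gives a $T$-map $S(A_\ell)\to S(A'_\ell)$. Extend it radially.

In Borel cohomology, this extension pulls the Thom class of $A'_\ell$ back to $\Theta$ times the Thom class of $A_\ell$, for some $\Theta\in H^*(BT)=\mathbb Z[t]$. Restriction to the origin gives the identity of Euler classes $e(A'_\ell)=\Theta\,e(A_\ell)$. Therefore
$$
\Theta=\Big(\prod_{\ell\nmid w_j}w_j\Big)^{r'-r}t^{j_\ell}.
$$
Now restrict from $BT$ to $B$. The coboundary is injective in odd degrees, so the claim follows.

(2) Both classes are pulled back from $V^\circ=V\setminus(V^{C_2}\cup V^{C_3})$, where $V=A'_2+A'_3$. We have $\dim_{\mathbb C}(A'_2\cap A'_3)\ge r'\mu\ge k+1$. Thus
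$$
\dim(E\times_TV^\circ)\le2r'(c_2+c_3)-2=\deg(a'_2a'_3).
$$
This manifold has no compact component, since $V^\circ$ is invariant under dilation. Its cohomology therefore vanishes in that degree. ∎

Let $Q_0=S^m\vee S^n$. Denote its two spheres by $\alpha_0,\beta_0$ and their dual cohomology classes by $\alpha_0^*,\beta_0^*$.

**Lemma A.2.** *There is a semialgebraic $T$-map $\gamma$ from $E\times Q_0$ to the free part of $S(A)$ such that*
$$
\gamma^\#a_p=d_p\alpha_0^*,\qquad\gamma^\#a_q=d_q\beta_0^*
$$
*for nonzero integers $d_p,d_q$.*

*Proof.* We first construct a $T$-map $\psi:E\times S^m\to S(A_p)$ of nonzero degree $d_p$ on each $\{e\}\times S^m$.

The sphere bundle $E\times_TS(A_p)\to B$ has a section, because $2k<m$. Use it to give each fiber a base point. We seek a section of nonzero degree in the bundle of based maps from $S^m$ to the fibers. This bundle has fiber $\Omega^mS^m$.

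Start with degree one over a point. The obstruction to extending a section from $\mathbb{CP}^{i-1}$ to $\mathbb{CP}^i$ lies in $\pi_{m+2i-1}(S^m)$. This group is finite because $m$ is odd (Serre, 1953). Precomposition with a based self-map of $S^m$ of degree $d$ acts, up to homotopy, as the $d$-th power map of $\Omega^mS^m$. It multiplies both the degree and the obstruction by $d$. A suitable $d>0$ thus removes the obstruction, and induction gives $\psi$.

Next define $\eta:E\to A^{C_p}$. In each coordinate of weight $w$, use the $w$-th power of a linear form on $U$, and choose these forms so that any $k+1$ are independent. Then at most $k$ coordinates of $\eta(e)$ vanish. For every prime $\ell\ne p$, at least $r\mu=k+1$ coordinates have weight prime to $\ell$. So $C_\ell$ does not fix $\eta(e)$.

Since $C_p$ fixes no value of $\psi$, the map $\eta+\psi$ has free values. Its normalization $\gamma_p$ satisfies $\gamma_p^\#a_p=d_p\alpha_0^*$. The homotopy $\eta+\tau\psi$, for $0\le\tau\le1$, avoids $A^{C_q}$. Hence $\gamma_p^\#a_q$ is pulled back from $B$, and it vanishes because its degree is odd. Construct $\gamma_q$ on $E\times S^n$ in the same way.

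The non-free part of $A$ is a finite union of subspaces of real codimension at least $2r\mu=2k+2$. The free part of $S(A)$ is therefore $2k$-connected, and any two $T$-maps from $E$ into it are equivariantly homotopic. By homotopy extension, we may arrange that $\gamma_p$ and $\gamma_q$ agree over the wedge point.

Finally, approximate the resulting map by an equivariant polynomial with rational coefficients, and normalize. Since the free part is open, this preserves the homotopy class. ∎

The map $\gamma$ and the integer $u_0=\theta_pd_p\ne0$ depend only on $Y$ and $r$. They are fixed parts of the algorithm.

### A.2 Encoding a Diophantine Equation

Introduce variables for intermediate products to rewrite $P=0$ as a finite system of equations
$$
\sum_{i,j=0}^J b_{ij}\xi_i\xi_j=0,\qquad b_{ij}\in\mathbb Z,\quad\xi_0=1.\tag{2}
$$
Fix $D$ with $2^D>|u_0|$. Include in the system a variable equal to $\xi^D$ for each original variable $\xi$.

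An integer zero of $P$ gives an integer solution of (2). Conversely, a solution of (2) in $u_0^{-1}\mathbb Z$ gives an integer zero of $P$. Indeed, the $D$-th power of a non-integral rational number has denominator at least $2^D$.

Take the wedge of $m$-spheres $\alpha_0,\dots,\alpha_J$ and $n$-spheres $\beta_0,\dots,\beta_J$. Form $Q\supset Q_0$ by attaching cells along the following sums of Whitehead products:

- (a) $2[\beta_0,\beta_i]$, for $1\le i\le J$;
- (b) $[\alpha_i,\beta_0]-[\alpha_0,\beta_i]$, for $1\le i\le J$;
- (c) $\sum b_{ij}[\alpha_i,\beta_j]$, for each equation in (2).

Simplicial mapping cones give a computable model of $Q$, as in Čadek et al. (2014). It has dimension at most $2n$. We embed it linearly in $\mathbb R^{4n+1}$, with a subdivision of $Q_0$ as a full subcomplex.

The new cells have even dimension and zero cellular boundary. Thus $H^*(Q)$ is free, and the classes $\alpha_i^*,\beta_i^*$ form a basis of its odd part. We use the classical relation between cup products and Whitehead products. On a cell attached along $\sum b\,[\alpha,\beta]$, where each bracket involves two distinct spheres of the wedge, a product of odd classes $\omega\omega'$ has the value
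$$
\pm\sum b\,\big(\omega(\alpha)\omega'(\beta)-\omega(\beta)\omega'(\alpha)\big).\tag{3}
$$

Let $M_0=S(A)\cup_\gamma(E\times Q)$. To realize this space semialgebraically, write $x\in Q$ as $(1-\tau)x_0+\tau x_1$, where $x_0\in Q_0$ and $\tau$ is the weight of $x$ on vertices outside $Q_0$. Use the map
$$
(e,x)\longmapsto\big((1-\tau)\gamma(e,x_0),\ \tau e,\ \tau x\big)\in X_0:=A\oplus U\oplus\mathbb R^{4n+1}.
$$
It equals $\gamma$ where $\tau=0$ and is injective where $\tau>0$. Its image $\Gamma$ is compact and consists of free points, and $M_0=S(A)\cup\Gamma$.

**Proposition A.3.**

1. *If $P$ has an integer zero, there is an isovariant retraction $M_0\to S(A)$.*
2. *If an isovariant map $M_0\to Y^{\oplus r'}$ exists, then $P$ has an integer zero.*
3. *An isovariant map $M_0\to A\oplus A$ always exists.*

*Proof.* (1) Given an integer solution of (2), send $\alpha_i$ to $\xi_i\alpha_0$ and $\beta_i$ to $\xi_i\beta_0$. The classes (b) and (c) vanish by bilinearity. The classes (a) vanish because $2[\beta_0,\beta_0]=0$ for odd $n$. We obtain a retraction $Q\to Q_0$. Compose it with $\gamma$ on $E\times Q$, and use the identity on $S(A)$. The result is isovariant because $\gamma$ has free values.

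(2) Projection to $A'$ preserves $T$-isotropy subgroups, so we have an isovariant map $f:M_0\to A'$. The induced map $g:E\times Q\to A'$ has free values. With $d=(n-m)/2\ge0$, expand
$$
g^\#a'_p=t^{j_p}\sum_i u_i\alpha_i^*+t^{j_p-d}\sum_i u'_i\beta_i^*,
$$
$$
g^\#a'_q=t^{j_q}\sum_i v_i\beta_i^*+t^{j_q+d}\sum_i v'_i\alpha_i^*.
$$
All coefficients are integers. They are taken to be zero if the corresponding exponent lies outside $[0,k]$.

On $E\times Q_0$, we have $g=f\circ\gamma$. By Lemmas A.1(1) and A.2, the coefficient $u_0$ is the fixed integer $\theta_pd_p$, while $u'_0=0$ and $v_0=\theta_qd_q\ne0$.

The product of the two classes vanishes by Lemma A.1(2). We evaluate it on each cell by (3). The powers of $t$ that occur are nonzero by (1).

- The cells (a) give $2u'_iv_0=0$, so every $u'_i$ vanishes.
- The cells (b) then give $u_iv_0=u_0v_i$.
- The cells (c) give $\sum b_{ij}u_iv_j=0$.

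Hence $\xi_i=u_i/u_0=v_i/v_0$ solves (2) in $u_0^{-1}\mathbb Z$, and $P$ has an integer zero.

(3) Send $(a,u,x)\in M_0$ to $\big(a,\,|u|\gamma(u/|u|,*)\big)$, where $*$ is the wedge point and the second entry is zero if $u=0$. If $u\ne0$, the image is free. If $u=0$, the point lies in $S(A)$, where the map is injective. ∎

### A.3 Passing to a Closed Manifold

An ordinary neighborhood of $M_0$ would have new normal directions at symmetric points, and these could raise the channel number. We remove them by imposing an equation.

**Lemma A.4.** *There is a $T$-representation $X_1\supset A$, independent of $P$, in which one can compute a closed smooth semialgebraic $T$-manifold $M_1$ with isovariant maps*
$$
M_0\to M_1,\qquad\rho:M_1\to M_0.
$$
*Near each non-free point $\zeta\in M_1$, we have $\rho=a/|a|$, where $a$ is the $A$-coordinate. Moreover, $T_\zeta$ fixes $\ker d\rho_\zeta$ pointwise.*

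*Proof.* Choose equivariant polynomials $s_1,\dots,s_L:X_0\to U$ whose values span $U$ over $\mathbb R$ at every free point. Generators of the module of equivariant polynomials have this property. Put
$$
\mathcal Z=\Big\{(a,u,x,z)\in X_0\times\mathbb R^L:u=\sum_i z_is_i(a,u,x)\Big\}.
$$
Embed $M_0$ equivariantly in $\mathcal Z$ by taking the solution $z$ of least norm. This choice is continuous on $\Gamma$, where the rank is constant, and it is zero on $S(A)$.

The defining equation is a submersion along $M_0$. On $\Gamma$, this follows from its $z$-derivative. On $S(A)$, its $u$-derivative is the identity. So $\mathcal Z$ is smooth near $M_0$. Near $S(A)$ it is the graph of an equivariant function $u(a,x,z)$, and there the isotropy subgroup of a point equals $T_a$.

Let $\Sigma\subset S(A)$ be the set of non-free points of $M_0$. It is compact and disjoint from $\Gamma$. Choose an invariant semialgebraic function $\chi:X_0\to[0,1]$ equal to $0$ near $\Sigma$ and to $1$ near $\Gamma$. For $\xi=(a,u,x)$ near $M_0$, put
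$$
\xi'=\chi(\xi)\,\xi+(1-\chi(\xi))\,(a/|a|,0,0).
$$
On $M_0$, we have $\xi'=\xi$.

By triangulation, a neighborhood of $M_0/T$ in $X_0/T$ has a semialgebraic retraction $\bar\rho$ onto $M_0/T$. Let $\rho(\xi,z)$ be the point of the orbit $\bar\rho(T\xi')$ nearest to $\xi'$. Near a free point of $M_0$, this point is unique, depends continuously on $\xi$, and is free. Near $\Sigma$, it equals $a/|a|$. Thus $\rho$ is an isovariant semialgebraic map on a small invariant neighborhood of $M_0$ in $\mathcal Z$.

At a non-free point, a tangent vector is determined by its $(a,x,z)$-components. If it lies in $\ker d\rho$, its $a$-component is a real multiple of $a$. It is therefore fixed by $T_a$.

By polynomial approximation, averaging and Sard's theorem, there is an invariant polynomial $h$, positive on $M_0$, such that $\mathcal Z\cap\{h\ge0\}$ is a compact subset of this neighborhood and $0$ is a regular value of $h$ there. Set
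$$
M_1=\{(\zeta,y)\in\mathcal Z\times\mathbb R:y^2=h(\zeta)\}.
$$
The space $M_0$ embeds by $y=\sqrt h$. Projection followed by $\rho$ gives the second map. All the conditions on $h$ and $\rho$ are first-order, so a suitable pair can be found by search. ∎

### A.4 Proof of Theorem 3.1

Choose $y_0\in Y$ with $G_{y_0}=T$, and a $G$-representation $X_2$ whose restriction to $T$ contains $X_1$. Put $X=Y\oplus X_2$ and
$$
M_P=\{(gy_0,gx):g\in G,\ x\in M_1\}\cong G\times_TM_1.
$$
Its isotropy subgroups are conjugates of the groups $T_a=G_{(y_0,a)}$, for $a\in S(A)$. This proves the statement about orbit types.

A $G$-isovariant map on $M_P$ restricts to a $T$-isovariant map on $M_1$. Conversely, a $T$-isovariant map $f_1:M_1\to Y^{\oplus R}$ gives the $G$-isovariant map
$$
f[g,x]=(gy_0,gf_1(x))\in Y^{\oplus(R+1)}.
$$
Proposition A.3 and Lemma A.4 now give all the bounds on the channel number, since $r'+1\ge(1+\delta)r$.

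It remains to prove openness when $P$ has an integer zero. Let $f_1$ be $\rho$ followed by the retraction onto $S(A)$. It is smooth near the non-free points. Smooth it equivariantly elsewhere, keeping its values there free. For the resulting map $f$, the kernel of $df_\zeta$ is fixed by $G_\zeta$ at every point $\zeta$. This follows from Lemma A.4, because the first component of $f$ embeds $G/T$.

By the slice theorem, an orbit of type $(H)$ has a neighborhood $\mathbb R^i\times(G\times_H\Lambda)$ with $\Lambda^H=0$. At the base point, the $H$-fixed tangent vectors of the second factor are tangent to the orbit, and $f$ embeds that orbit. Therefore $f$ embeds a small closed disc bundle in $\{0\}\times(G\times_H\Lambda)$.

Embeddings of a compact manifold are $C^1$-open. So every equivariant map sufficiently close to $f$ embeds all nearby parallel disc bundles. Finitely many such regions cover $M_P$, and each disc bundle is a union of orbits. Every such map is thus injective on all orbits. ∎

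### A.5 Proof of Proposition 3.3

Every closed subgroup is an isotropy subgroup in some representation (Mostow, 1957). Choose a faithful representation $Y_0$ that contains a nonzero fixed vector and a point with isotropy subgroup $T$. Then $Y=Y_0^{\otimes N}$ contains $Y_0$.

The normalized character $\varphi$ of $Y_0|_T$ satisfies $|\varphi(\zeta)|<1$ for $\zeta\ne1$. The proportion of weights of $Y\otimes\mathbb C$ divisible by $d$ is
$$
\frac1d\sum_{\zeta^d=1}\varphi(\zeta)^N.
$$
This tends to $1/d$ uniformly in $d$ as $N\to\infty$. Indeed, an arc of normalized length $\eta$ centered at $1$ contains at most $\eta d$ nontrivial $d$-th roots of unity, and $\varphi^N\to0$ uniformly outside that arc.

Divide the counts in §3.1 by $\frac12\dim Y$. Then $c_2$ and $c_3$ tend to $1/2$ and $2/3$. The counts defining $\mu$ tend uniformly to $1/3$ and $\frac1p(1-\frac1\ell)$. The least of these limits is $1/6$, so $\delta\to1/7$. ∎

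### A.6 Proof of Corollary 3.5

Scale $M_1$ into the unit ball of $X_1$. We represent a point of $M_1$ by layers at heights $10,20,30,\dots$.

- A complex coordinate $z$ of weight $w$ uses four horizontal layers. They contain the roots, with multiplicity, of $\zeta^w=\epsilon z$ for $\epsilon=1,i,-1,-i$.
- An invariant real coordinate $x$ uses one point on the vertical axis, displaced by $x$ from the height of its layer.

The horizontal components sum to zero. Add one point on the axis to center the cloud. This is the unique point farthest from the origin. We obtain an injective semialgebraic $T$-map from $M_1$ to unordered clouds of a fixed size $n$.

Suppose that $g\in G$ carries one of these clouds to another. It preserves the direction of the farthest point, so it is an element of $T$ or a vertical reflection. A reflection changes the pair $(z,iz)$ into a pair $(z',-iz')$, which is possible only if $z=0$. But some complex coordinate is nonzero, because $M_1$ has no $T$-fixed point. Thus $g\in T$.

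Consequently $G\times_TM_1$ embeds in the space of unordered clouds. Let $D_P$ be the preimage of its image among ordered clouds. ∎

## B Proofs for Finite Groups (§4)

We may assume $G\ne1$. The following properties follow directly from the definition of $\Omega_K$.

- The set $\Omega_K$ is open and invariant under positive scaling, and $g\Omega_K=\Omega_{gKg^{-1}}$.
- If $G_y=K$, then $y\in\Omega_K$. If $y\in\Omega_K$, then $G_y\subseteq K$.
- If $y\in\Omega_K$, then $\operatorname{conv}(Ky)\subseteq\Omega_K$.
- A vector in a direct sum lies in $\Omega_K$ whenever one of its components does.

If $\operatorname{ch}(M,Y)<\infty$, every isotropy subgroup $K$ of $M$ is the stabilizer of a tuple of vectors in $Y$. Since $G$ is finite, a generic vector in their span has the same stabilizer. We fix such a vector $y_K\in Y$ for each $K$.

### B.1 Proof of Proposition 4.2

**From an isovariant map to a block map.** Let $f$ be isovariant. For positive numbers $\lambda_i$, let $h:M\to M$ multiply the barycentric weight of each vertex $v$ by $\lambda_{|G_v|}$ and then renormalize. This map is equivariant.

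Fix $\lambda_i$ for $i\ge|K|$, and let the remaining $\lambda_i$ tend to zero. Then $h|_{D_K}$ converges uniformly to a map whose values have isotropy subgroup $K$. Thus $f(h(D_K))\subseteq\Omega_K$ once those remaining numbers are small enough. Choosing the $\lambda_i$ in decreasing order of $i$ makes $f\circ h$ a block map.

**From a block map to an isovariant map.** Treat the conjugacy classes of subgroups $K$ in increasing order of $|K|$. Suppose that the block map $f$ is isovariant on all blocks treated so far. For $x\in D_K$, put
$$
\tau(x)=\max_{H\subsetneq K}\frac{t_H(x)}{t_K(x)}\in[0,1],
$$
where an empty maximum is zero. The point $x$ lies in an earlier block exactly when $\tau=1$.

For $c>0$ with $c\tau\le1$, define $x^c$ by multiplying by $c$ the weights of vertices with stabilizer properly contained in $K$, and renormalizing. For $K'\supseteq K$, membership in $D_{K'}$ is unchanged. If $\tau>0$, the point $b=x^{1/\tau}$ lies in an earlier block and has $G_b=G_x$.

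Let $\pi$ be the averaging projection onto $W^K$. For small $\eta>0$, let $\kappa$ be piecewise linear with $\kappa(0)=0$, $\kappa(1/2)=\eta$ and $\kappa(1)=1$. Define
$$
f'(x)=\pi f\big(x^{\min(2,1/\tau)}\big)+\kappa(\tau)(1-\pi)f(b).
$$
At $\tau=0$, this means $f'(x)=\pi f(x)$. The map is continuous because $f$ is bounded, and it agrees with $f$ at $\tau=1$.

Suppose that $x\in D_K\cap D_{K'}$ with $K'\supseteq K$. For $\tau\ge1/2$, we have $f'(x)\in\operatorname{conv}(K'f(b))\subseteq\Omega_{K'}$. For $\tau\le1/2$, the first term ranges over a compact subset of $\Omega_{K'}$, and the second is $O(\eta)$. So $f'(x)\in\Omega_{K'}$ for small $\eta$.

In particular, $G_{f'(x)}\subseteq K$. If $\tau=0$, then $G_{f'(x)}=K=G_x$. If $\tau>0$, then
$$
G_{f'(x)}=K_{(1-\pi)f(b)}=K_{f(b)}=G_b=G_x.
$$
Thus $f'$ is isovariant on $D_K$.

To extend $f'$ over the remaining blocks, we first join it to $f|_{D_K}$. For $0\le\theta\le1$, put $c_\theta=\min(1+\theta,1/\tau)$ and
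$$
f_\theta(x)=\pi f(x^{c_\theta})+\big(1-\theta+\theta\kappa(\tau)\big)(1-\pi)f(x^{c_\theta}).
$$
This homotopy starts at $f$, is stationary at $\tau=1$, and respects all block conditions by the convex-hull property. Its endpoint agrees with $f'$ for $\tau\ge1/2$. For $\tau\le1/2$, both maps lie within $O(\eta)$ of $\pi f(x^2)$, so linear interpolation completes the homotopy when $\eta$ is small.

Carry out this construction on all conjugates of $D_K$, which are disjoint, and keep $f$ fixed on earlier blocks. Then extend the homotopy over the remaining orbits of simplices $\sigma$, in order of dimension, by homotopy extension inside $F(\sigma)$. Its endpoint is a block map that is isovariant on all blocks now treated. All these steps preserve semialgebraicity. Since the blocks cover $M$, induction finishes the proof. ∎

### B.2 Proof of Lemma 4.3

The complex $J=G^{*4}$ is $2$-connected. Functorial rationalization gives a $G$-map $J\to J_{\mathbb Q}$ (Bousfield & Kan, 1972). There is also a $G$-map $EG\to J_{\mathbb Q}$, because the obstruction groups $H^{i+1}(G;\pi_i(J)\otimes\mathbb Q)$ vanish for finite $G$.

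Let $\Phi$ be the homotopy pullback of these two maps. It has a $G$-map to $J$, and it has the homotopy type of the fiber of $J\to J_{\mathbb Q}$. Hence it is simply connected and all its homotopy groups are torsion.

Start with $N=G^{*3}$, a simply connected free $G$-complex of dimension two. It admits a $G$-map to $\Phi$. For $i=2,\dots,d$ in turn, attach free orbits of $(i+1)$-cells along generators of the kernel of $\pi_i(N)\to\pi_i(\Phi)$, and extend the map.

Each kernel is finitely generated, so $N$ stays finite. After the $i$-th step, $\pi_i(N)$ is a finitely generated torsion group, and lower homotopy groups are unchanged. The rational Hurewicz theorem gives $H_i(N;\mathbb Q)=0$ for $1\le i\le d$.

By simplicial approximation, we may take $N$ and its map to $J$ to be simplicial. The required properties are decidable, so enumeration finds such a pair. ∎

### B.3 Proof of Proposition 4.4

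If $f$ is a block map, then $x\mapsto(f(x),\text{apex})$ is a relaxed solution.

For the second statement, let $i(K)$ count the prime factors of $|K|$ with multiplicity. Define a map $\phi_0:M\to Y^{\oplus s}$, not necessarily equivariant, whose $i$-th component is
$$
\sum_{i(K)=i}t_K(x)\,y_K,\qquad0\le i<s.
$$
The subgroups with $t_K(x)>0$ form a chain, so each sum has at most one nonzero term. It follows that $\phi_0(D_K)\subseteq\Omega_K$; for $K=G$ this condition is automatic. Also, $G_x$ fixes $\phi_0(x)$.

If $n\in N$ maps to $\sum_{i=1}^4\tau_ig_i\in G^{*4}$, put
$$
\phi(n,x)=\big(\tau_i\,g_i\,\phi_0(g_i^{-1}x)\big)_{i=1}^4\in Y^{\oplus4s}.
$$
This map is equivariant, and its value is fixed by $G_x$. It therefore descends to $N_M$. Since some $\tau_i$ is positive, $\phi(n,x)\in\Omega_K$ for $x\in D_K$.

Compose a relaxed solution with the map
$$
(y,\tau[n,x])\longmapsto(y,\tau\phi(n,x)),
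$$
where $\tau$ is the cone coordinate. On a simplex contained in $D_K$, at least one of the two components lies in $\Omega_K$. The composite is thus a block map into $Y^{\oplus(r+4s)}$. ∎

### B.4 Proof of Proposition 4.5

**The sets $Z(\sigma)$ are computable.** Let $q_K$ be a polynomial map on $N$ whose fibers are the $K$-orbits. The map
$$
(n,x)\longmapsto\big(x,(t_K(x)q_K(n))_K\big)
$$
realizes $N_M$ as a semialgebraic set. Hence each $Z(\sigma)$ is semialgebraic and computable. By construction, $Z(\sigma')\subseteq Z(\sigma)$ for faces $\sigma'\subseteq\sigma$. We also have $Z(g\sigma)=gZ(\sigma)$, and $G_\sigma$ fixes $Z(\sigma)$ pointwise.

**Their homotopy groups are finite through degree $d$.** The subgroups $K$ with $\sigma\subseteq D_K$ form a chain $K_0\supsetneq\dots\supsetneq K_j$, and each contains $G_\sigma$. Choose $\varepsilon_1,\varepsilon_2,\dots>0$ successively small. Then the partial sums of
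$$
y_{K_0}+\varepsilon_1y_{K_1}+\dots+\varepsilon_jy_{K_j}
$$
have isotropy subgroups $K_0,K_1,\dots,K_j$, and the whole sum lies in every $\Omega_{K_i}$. So $F(\sigma)$ is nonempty.

Let $v$ be a vertex of $\sigma$ with the largest stabilizer. Moving $x$ linearly to $v$ deformation retracts $N_\sigma$ onto $N/G_v$. This space is connected, and its reduced rational homology vanishes through degree $d$.

The two alternatives in the definition of $Z(\sigma)$ give an open cover. Its members are homotopy equivalent to $F(\sigma)$ and $N_\sigma$, and their intersection is homotopy equivalent to the product. Hence $Z(\sigma)$ has the homotopy type of the join $F(\sigma)*N_\sigma$. It is simply connected, and its reduced rational homology vanishes through degree $d$. Its homotopy groups through degree $d$ are therefore finite (Serre, 1953).

**A finite search suffices.** For a finite simply connected complex, one can compute each homotopy group with representatives of its elements, and decide whether a given map from a sphere is null-homotopic (Brown, 1957; Filakovský et al., 2018; Filakovský & Vokřínek, 2020). By triangulation and simplicial approximation, these algorithms apply to $Z(\sigma)$ and semialgebraic maps. We use them in a search modeled on Brown's.

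Add the orbits of simplices of $M$ one at a time, in order of dimension. Maintain a finite list of semialgebraic partial solutions that represents every homotopy class of partial solutions. Homotopies are also required to be equivariant and to send each $\sigma$ into $Z(\sigma)$.

An equivariant extension over the next orbit $G\sigma$ is the same as an ordinary extension over $\sigma$ into $Z(\sigma)$. For each map on the list, test whether its restriction to $\partial\sigma$ is null-homotopic in $Z(\sigma)$. If it is not, discard the map. If it is, find one extension by search and modify it by each element of the finite group $\pi_{\dim\sigma}(Z(\sigma))$. This gives all extensions up to homotopy relative to $\partial\sigma$. In dimensions zero and one, there is exactly one class.

The new list is again complete. Indeed, the restriction of any new partial solution is homotopic to a member of the old list, and that homotopy extends over $\sigma$ inside $Z(\sigma)$. A relaxed solution exists exactly when the final list is nonempty. ∎
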